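# The Width of the Wormhole: Optimal Code Length for Learned Wasserstein Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned embeddings such as Wasserstein Wormhole replace each point cloud in a cohort by a short code and read optimal transport (OT) distances from pairs of codes. We determine how short these codes can be. The encoder and the rule that compares two codes are arbitrary, both may be fitted to the cohort, and error is measured only on average over pairs. For every $d\ge2$ and $1\le p\le2$, recovering $W_p^p$ between clouds in $[0,1]^d$ with root-mean-square error $\delta$ takes $\delta^{-d/p+o(1)}$ bits per cloud on the worst cohort. The same holds for Sinkhorn divergences with regularization at most $\delta$. A fixed encoder attains this rate, so training cannot improve the exponent. Already in the plane, recovering $W_2^2$ between $n$-point clouds with relative error $n^{-\eta}$ takes $n^{1-\eta}$ bits, for every $\eta>0$. The lower bounds come from storing a locally decodable code in one cloud and drawing its decoder with another.

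## 1. Introduction

Comparing all members of a large cohort of distributions by OT requires a separate optimization for each pair. Learned embeddings avoid this by processing each distribution once. Wasserstein Wormhole (Haviv et al., 2024) encodes clouds of up to thousands of points with 128 numbers. It is trained to minimize the *stress*, the total squared discrepancy between predicted and true distances.

Haviv et al. bound the stress that remains because OT is not Euclidean. That obstruction belongs to their comparison rule, or *head*, which is a squared Euclidean distance. One could keep the negative eigenvalues of the centered distance matrix, or learn the head as a second network. This leaves a more basic question: how much must a code remember about a cloud in order to predict its distances to the rest of the cohort?

Here we answer this question up to subpolynomial factors in every dimension $d\ge2$ (Table 1). The answer holds for all architectures and training procedures.

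| Setting | Error | Necessary | Sufficient |
|---|---|---|---|
| $W_p^p$ on $[0,1]^d$, any head | $\delta$ | $\delta^{-d/p+\eta}$ bits | $\delta^{-d/p}\,\mathrm{polylog}(1/\delta)$ |
| $W_2^2$, $n$ points on a planar grid of polynomial size, any head | relative $n^{-\eta}$ | $n^{1-\eta}$ bits | $O(n\log n)$, by storing the cloud |
| $W_2^2$ on $[0,1]^2$, bilinear head | $\delta$ | dimension $\exp(\delta^{-1/7})$ | $\exp(\delta^{-1}\mathrm{polylog}(1/\delta))$ |

*Table 1. Summary of results, for any fixed $\eta>0$.*

## 2. Prior Work

Courty et al. (2018) and Haviv et al. (2024) learn Euclidean embeddings of OT distances. Chen and Wang (2023) also learn the head, and prove that a latent dimension given by a covering number of the ground space suffices. Subsampling $m$ points estimates $W_2^2$ at rate $m^{-2/d}$ for $d\ge5$, but only $m^{-1/2}$ for $d\le3$ (Chizat et al., 2020). Smaller summaries are available for smooth densities (Jacobs and Phillips, 2026) and for fixed entropic regularization (Kokot and Luedtke, 2025). None of these results limits an arbitrary encoder.

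Non-embeddability theorems (Naor and Schechtman, 2007; Gartland et al., 2026) concern a particular head. The closest results for arbitrary heads are sketching lower bounds. Andoni et al. (2008) bound sketches of $W_1$ over the Hamming cube in terms of its dimension, and Jayaram et al. (2024) apply this to data-dependent hashing. Sketches of constant size and constant approximation are impossible for planar $W_1$ (Andoni et al., 2015) and for $W_2$ over $\mathbb R^3$ (Andoni et al., 2016). Such bounds do not in general transfer to stress. A sketch must handle specially correlated pairs, whereas stress sees two independent draws from a known cohort.

We borrow several ideas. Kremer et al. (1999) showed that one-way communication under independent inputs is governed by shattering. Disjoint decoding sets are a standard feature of locally decodable codes (Katz and Trevisan, 2000), and Briët et al. (2012) used such codes to find large copies of $\ell_\infty^k$ in tensor products. Verbin and Yu (2011) expressed parities through paths, and Andoni et al. (2016) used chains of points as wires for transport. Our contribution is a recursive layout of a decoder that loses only a subpolynomial factor in mass, volume and information, and needs no crossings in the plane.

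## 3. Preliminaries

### 3.1. Optimal Transport

Fix $d\ge2$, $p\in[1,2]$ and $Q=[0,1]^d$. A point cloud is a finite multiset in $Q$, identified with its uniform probability measure. For $\varepsilon\ge0$, put

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\min_\pi\int|x-y|^p\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),$$

$$S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu),$$

where $\pi$ ranges over couplings. Thus $S_0=W_p^p$. For two $n$-point clouds, $nW_p^p$ is the least cost of a perfect matching. The KL term is then between $0$ and $\log n$, so

$$|S_\varepsilon-W_p^p|\le\varepsilon\log n.\tag{1}$$

### 3.2. Codes and Stress

**Definition 3.1 (Code length).** Let $X_1,\dots,X_N$ be a cohort of clouds and $D_{ij}=S_\varepsilon(X_i,X_j)$. An *$r$-bit scheme* consists of codes $\alpha_i\in\{0,1\}^r$ and a head $H:\{0,1\}^r\times\{0,1\}^r\to\mathbb R$. Its *error* is the normalized root stress

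$$\frac1N\|\hat D-D\|_F,\qquad \hat D_{ij}=H(\alpha_i,\alpha_j).$$

Let $R(\delta)$ be the least $r$ such that every cohort has an $r$-bit scheme with error at most $\delta$.

This also covers real-valued codes. If codes lie in $[-M,M]^k$ and the head is $M$-Lipschitz in the sup norm, with $M\ge1$, then rounding to $O(k\log(M/\delta))$ bits adds at most $\delta$ to the error.

## 4. Bounds on the Code Length

**Theorem 4.1 (Lower Bound).** *For every $\eta>0$ there is $\delta_0=\delta_0(d,p,\eta)>0$ such that, whenever $0<\delta\le\delta_0$ and $0\le\varepsilon\le\delta$,*

$$R(\delta)\ge\delta^{-d/p+\eta}.$$

**Theorem 4.2 (Upper Bound).** *For all $\varepsilon\ge0$ and $0<\delta\le1/2$,*

$$R(\delta)\le C_d\,\delta^{-d/p}\log^{1+d/2}(1/\delta).$$

*This is attained by an encoder and head that do not depend on the cohort, with error at most $\delta$ on every pair.*

Together they give $R(\delta)=\delta^{-d/p+o(1)}$ for $\varepsilon\le\delta$. In particular, for $W_2^2$ and $d\ge5$, no learned encoder improves on the worst-case exponent of random subsampling.

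The lower bound starts from the fact that $Q$ contains about $\delta^{-d/p}$ cells of side $\delta^{1/p}$. A cloud can store a bit in each cell, but one cell has too little mass to change a distance by $\delta$. We therefore store a codeword from which each message bit can be recovered in many disjoint ways. A second cloud draws a network that adds up these recoveries, and the transport cost reveals the sum. A recursive code keeps nearly all wires short enough for the network to fit in the cube.

The upper bound comes from Algorithm 1. It pairs atoms so that merging them has little effect on any convex Lipschitz function. Full proofs are in Supplementary Sections A–C.

> **Algorithm 1 (Coarsening).** Input: a cloud and a target size $m$.
>
> 1. Among the lighter half of the atoms, select the disjoint pairs given by Lemma C.1.
> 2. Replace each pair by its weighted barycenter, carrying the total weight.
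> 3. Repeat while more than $m$ atoms remain, then round positions and weights.

## 5. Planar Point Clouds

In this section $d=p=2$ and $\varepsilon=0$. Both results extend to higher dimensions by inclusion.

### 5.1. Incompressibility (Relative Error)

For $W_2^2$, compression fails even when the required accuracy is only an arbitrarily small power of the cloud size.

**Theorem 5.1.** *For every $\eta>0$ and all sufficiently large $n$, there is a cohort of planar clouds with at most $n$ points each for which every scheme satisfying*

$$\|\hat D-D\|_F\le n^{-\eta}\|D\|_F$$

*uses at least $n^{1-\eta}$ bits per cloud.*

These clouds lie on a grid of polynomial size, so $O(n\log n)$ bits describe them exactly.

### 5.2. Signed Embeddings (Negative Spectrum)

The lower bound of Haviv et al. is the sum of squares of the negative eigenvalues of $-JDJ$, where $J$ is the centering matrix. A natural remedy is to predict $(\alpha_i-\alpha_j)^\top G(\alpha_i-\alpha_j)$ with $G$ indefinite. For $\alpha_i\in\mathbb R^k$ this gives a matrix of rank at most $k+2$. The remedy can require exponential dimension.

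**Theorem 5.2.** *For all sufficiently small $\delta$, there is a cohort in $[0,1]^2$ such that every matrix $\hat D$ with $\|\hat D-D\|_F\le\delta N$ has rank at least $\exp(\delta^{-1/7})$.*

Conversely, an $r$-bit scheme has rank at most $2^r$, so Theorem 4.2 gives the last entry of Table 1.

## 6. Discussion

In the worst case, fitting an encoder to a cohort saves at most a subpolynomial factor over a fixed coarsening. A guarantee for shorter codes must therefore use the structure of the data, or regularization that is large compared with the target error. Our cohorts are adversarial and do not contradict the accuracy observed on natural data.

The cohorts are also exponentially large. This is unavoidable with an unrestricted head, which could memorize $D$. Once the head's parameters are counted, cohorts of polynomial size suffice (see the remark after Lemma A.1).

We make no running-time claim for Algorithm 1. We also leave open the best exponent in Theorem 5.2, and whether a polynomial lower bound holds in Theorem 5.1 at constant relative error.

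---

# Supplementary Materials

## A. Reading a Code with Optimal Transport

### A.1. From Shattering to Stress

Clouds $X_s$, for $s\in\{0,1\}^K$, and $Y_1,\dots,Y_K$ have *gap* $\Delta>0$ if there are numbers $c_j$ with

$$W_p^p(X_s,Y_j)=c_j\ \text{ if }s_j=0,\qquad W_p^p(X_s,Y_j)\ge c_j+\Delta\ \text{ if }s_j=1.$$

**Lemma A.1.** *Given clouds with gap $\Delta$, form the cohort with $K$ copies of each $X_s$ and $2^K$ copies of each $Y_j$. Every $r$-bit scheme for $W_p^p$ with error at most $\Delta/16$ has $r\ge K/2$.*

*Proof.* The ordered pairs $(X_s,Y_j)$ are a quarter of all pairs, so their mean squared error is at most $\Delta^2/64$. Let $s$ be uniform and let $\alpha$ be the code of a random copy of $X_s$. Apply the head to $\alpha$ and the code of a random copy of $Y_j$, and guess $s_j=1$ if the output exceeds $c_j+\Delta/2$.

A wrong guess incurs squared error at least $\Delta^2/4$, so the error probabilities average at most $1/16$. Independence of the bits, Fano's inequality and concavity of the binary entropy $h_2$ give

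$$r\ge I(s;\alpha)\ge\sum_jI(s_j;\alpha)\ge K\bigl(1-h_2(1/16)\bigr)\ge K/2.\qquad\square$$

**Remark (Small cohorts).** Suppose the head is chosen from a fixed family of size $2^P$, and let $N$ be any multiple of $2K$. Take the clouds of $N/2$ independent uniform strings, together with $N/(2K)$ copies of each $Y_j$. If every such cohort has an $r$-bit scheme with error at most $\Delta/16$, the same argument applies to all $NK/2$ random bits, given all codes and the head. It yields $r+P/N\ge K/4$.

### A.2. A Code with Many Disjoint Decodings

A *formula* is an expression built from $x_1,\dots,x_b$ by the binary operations $+$ and $\min$, using each variable exactly once. Formulas are positively homogeneous.

**Lemma A.2.** *For every $\beta>0$ there are arbitrarily large $b$, integers $a,k\in[b^{1-\beta},b]$, a map $E:\{0,1\}^k\to\{0,1\}^b$ and formulas $\Phi_1,\dots,\Phi_k$ such that $\Phi_j(E(s))=a\,s_j$ for all $s,j$.*

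*Proof.* We use a Reed–Muller code. Let $q\ge m\ge2$ be powers of two, choose $A\subset\mathbb F_q$ with $|A|=q/m$, and index the message by $A^m$. Thus $k=(q/m)^m$. Let $P_s$ be the polynomial with individual degrees below $|A|$ that interpolates $s$. Its total degree is at most $q-m\le q-2$.

Choose an $\mathbb F_2$-linear map $\theta:\mathbb F_q\to\mathbb F_2$ with $\theta(1)=1$, and put $z_x=\theta(P_s(x))$ for $x\in\mathbb F_q^m$. The word $E(s)$ consists of $q$ copies of each $z_x$ and $q$ copies of each $1-z_x$. Thus $b=2q^{m+1}$.

Since $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$, the polynomial $P_s$ sums to zero on every line. On each of the $a=(q^m-1)/(q-1)$ lines through $j$, the bit $s_j=z_j$ is therefore the parity of the other $q-1$ bits. For bits $u,v$,

$$u\oplus v=\min(u,1-v)+\min(1-u,v),\qquad 1-(u\oplus v)=\min(u,v)+\min(1-u,1-v).\tag{2}$$

Applying (2) along a binary tree of depth at most $\log_2q$ expresses this parity with at most $q$ occurrences of each bit or its complement. Give each occurrence its own coordinate of $E(s)$.

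The lines are disjoint apart from $j$, so the sum of their $a$ expressions repeats no coordinate and equals $as_j$. Finally, add the minimum of all unused coordinates. This minimum is zero, since they include both $z_j$ and $1-z_j$.

As $q\to\infty$ we have $\log_bk\to m/(m+1)$ and $\log_ba\to(m-1)/(m+1)$. Take $m$ large, and then $q$ large. $\square$

### A.3. Series–Parallel Networks

A *network* is a single directed edge, or the series or parallel composition of two networks. It has a source and a sink. Its *parts* are the networks that occur in its construction. When each edge is declared open or closed, define two integers recursively:

| | open edge | closed edge | series | parallel |
|---|---|---|---|---|
| $\mathrm{cap}$ | $1$ | $0$ | $\min$ | $+$ |
| $\mathrm{len}$ | $0$ | $1$ | $+$ | $\min$ |

Both are at most the number of edges. Every formula is the cap of one network, with open edges representing ones. It is also the len of another, with closed edges representing ones.

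**Lemma A.3.** *Let $F,\Lambda$ be nonnegative integers.*

1. *$\mathrm{cap}=0$ if and only if $\mathrm{len}\ge1$.*
2. *If $F\le\mathrm{cap}$, there is an integer flow of value $F$ in which each part carries between $0$ and the minimum of $F$ and its own cap.*
3. *If $\Lambda\le\mathrm{len}$, there is a function on the nodes that drops by $\Lambda$ from source to sink. Its drop across each part is between $0$ and the minimum of $\Lambda$ and that part's len. On each part, it stays between its values at the two ends.*

*Proof.* Use induction on the construction. Statement 1 follows from the table. For statement 2, send $F$ through both members of a series composition, and split $F$ between the members of a parallel composition without exceeding their caps. For statement 3, give the drop $\Lambda$ to both members of a parallel composition, and split it in a series composition without exceeding their lens. $\square$

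### A.4. The Board

Fix $b\ge2$, and set $B=\lceil b^{1/d}\rceil$ and $\rho=1/(2B+1)$. Then

$$\rho\ge b^{-1/d}/5,\qquad b\rho^d\le2^{-d}.\tag{3}$$

Choose distinct $t_1,\dots,t_b\in\rho\{1,3,\dots,2B-1\}^d$. The cubes $Q_i=t_i+\rho Q$ are the *children* of $Q$. They are at distance at least $\rho$ from each other and from $\partial Q$. The *terminals* of $Q$ are $o^-=(0,\frac12,\dots,\frac12)$ and $o^+=(1,\frac12,\dots,\frac12)$. Those of $Q_i$ are $o_i^\pm=t_i+\rho o^\pm$. Put

$$Z=(\mathbb R^d\setminus\operatorname{int}Q)\cup\bigcup_iQ_i.$$

We use lattices $\sigma\mathbb Z^d$ with $\rho/(2\sigma)$ a positive integer. All terminals are then lattice points, and $Z$ is a union of closed lattice cubes.

**Lemma A.4 (Layout).** *Take a network with edges labeled $1,\dots,b$. For some such $\sigma$, its nodes can be represented by disjoint connected subgraphs of the lattice that meet $Z$ only at terminals. The source contains $o^-$, the sink contains $o^+$, and the tail and head of edge $i$ contain $o_i^-$ and $o_i^+$ respectively.*

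*Proof.* Draw the network without crossings in the section $x_3=\dots=x_d=\frac12$ of $Q$, placing series parts side by side and parallel parts one above the other. Edges are horizontal segments directed to the right, and nodes are trees of segments. The source and sink reach $\partial Q$ only through horizontal segments ending at $o^-$ and $o^+$. Center a tiny axis-parallel cube on each edge, and assign the two remaining pieces of the edge to its end nodes.

The tiny cubes can be moved onto $Q_1,\dots,Q_b$ while staying disjoint and inside $Q$. To do so, shrink them, move their centers without collisions, and enlarge them. The middle step is possible because $d\ge2$. Cut off the velocity field of this motion outside small neighborhoods of the moving cubes. Its flow gives a diffeomorphism of $Q$ that is the identity near $\partial Q$, and a dilation followed by a translation near each tiny cube.

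The images of the nodes are disjoint compact connected sets. They meet $Z$ only at the required terminals, which they reach by pendant segments parallel to the first axis. Keep a short piece of rational length of each such segment. The rest of each node is compact, connected, and at positive distance from $Z$ and from the other nodes. Replace it by all edges of the lattice cubes that meet it, for a sufficiently fine lattice containing the ends of the kept pieces. $\square$

Now fix a finite list of such networks and lay them out on a common lattice. Let $\Gamma$ be the union of the layouts. In the rest of Sections A and B, constants $c,C>0$ may depend on $b,d,p$ and these layouts, but not on the depth $L$.

For $L\ge1$, call $Q$ the cell of level $0$, and take children repeatedly down to level $L$. There are $b^\ell$ cells of level $\ell$, each of side $\rho^\ell$. The *board* is the geometric graph with two kinds of edges:

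- *Wires:* a scaled copy of $\Gamma$ in every cell of level less than $L$.
- *Switches:* in every cell of level $L$, one edge $e$ directed from its left terminal $e^-$ to its right terminal $e^+$.

Let $V$ be its vertex set. Write $y_e$ for the midpoint of an edge and $r_e$ for half its length.

**Lemma A.5 (Separation).** *There is $\kappa\in(0,1]$, independent of $L$, such that:*

1. *If the smallest cell containing two distinct vertices has level $\ell$, their distance is at least $\sigma\rho^\ell$.*
2. *If $u$ is an endpoint of an edge $e$ and $v\in V$ is not, then $|v-y_e|^p\ge r_e^p+\kappa|v-u|^p$.*

*Proof.* Rescale any cell of level less than $L$ to $Q$. Every vertex of the board then lies in $\sigma\mathbb Z^d\cup Z$. In particular,

$$\text{every vertex outside a child }Q_i\text{ is at distance at least }\sigma\text{ from }Q_i.\tag{4}$$

For statement 1 with $\ell<L$, either one vertex is in a child and (4) applies, or both are lattice points. For $\ell=L$ they are the two terminals of the cell.

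For statement 2, we show that $|v-y_e|\ge\lambda r_e$ for a constant $\lambda>1$. If $e$ is a switch, its cell contains the ball of radius $r_e$ about $y_e$ and does not contain $v$. Then (4) gives $|v-y_e|\ge(1+2\sigma/\rho)r_e$.

If $e=uu'$ is a wire, rescale its cell to $Q$. Its endpoints lie in no cell two levels further down, so statement 1 gives $|v-u|,|v-u'|\ge\rho\sigma$. Choose lattice coordinates with $u=0$ and $u'=(\sigma,0)$, and write $v=(v_1,v_\perp)$. Then

$$|v-y_e|^2-r_e^2=v_1(v_1-\sigma)+|v_\perp|^2.$$

If $v_1\notin(0,\sigma)$, this is at least $\min(|v-u|,|v-u'|)^2\ge\rho^2\sigma^2$. If $v_1\in(0,\sigma)$, then $v$ lies in a lattice cube $[0,\sigma]\times T$ contained in $Z$. This cube misses $y_e$, so $0\notin T$ and $|v_\perp|\ge\sigma$. The expression is then at least $3\sigma^2/4$. In both cases $|v-y_e|^2\ge(1+4\rho^2)r_e^2$.

Finally, $|v-u|\le2|v-y_e|$, so $\kappa=2^{-p}(1-\lambda^{-p})$ works. $\square$

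### A.5. The Point Clouds

A *state* declares each switch open or closed. A *program* assigns a network from the list to each cell of level less than $L$. The wires of the chosen layouts are *active*. Substituting each child's network for the corresponding edge of its parent gives one network whose edges are the switches. A state and a program thus determine values cap and len.

Fix an integer $1\le F\le b^L$. Give each wire in a cell of level $\ell$ the weight $w_e=\min(F,b^{L-\ell})$. Define a cloud $X$ from the state alone, and a cloud $Y$ from the program alone:

| | Points of $X$ | Points of $Y$ |
|---|---|---|
| each wire $e$ | $w_e$ at each endpoint | $2w_e$ at $y_e$ if active; otherwise $w_e$ at each endpoint |
| each switch $e$ | one at $e^+$ if open, at $e^-$ if closed | one at $y_e$ |
| terminals of $Q$ | $F$ at $o^-$ | $F$ at $o^+$ |

Both have $n_L=F+b^L+2\sum_ew_e$ points. We have $n_L\le CLb^L$ in general, and $n_L\le Cb^L$ if $F=1$. Put

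$$c_Y=\frac1{n_L}\sum_{y\in Y}\operatorname{dist}(y,V)^p.$$

**Proposition A.6.** *Let $\Lambda\ge1$ be an integer, and suppose that $\Lambda=1$ or $d=p=2$.*

1. *If $\mathrm{cap}\ge F$, then $W_p^p(X,Y)=c_Y$.*
2. *If $\mathrm{len}\ge\Lambda$, then $W_p^p(X,Y)\ge c_Y+\kappa\sigma^p\rho^{pL}F\Lambda/n_L$.*

*Proof of 1.* Since $X$ is supported on $V$, the cost is at least $c_Y$. Take the flow of Lemma A.3. It uses only open switches, each with at most one unit. It sends at most $\min(F,b^{L-\ell})$ through a cell of level $\ell$.

The networks are acyclic, so the flow through each node of a cell's network obeys the same bound. Route it along a spanning tree of that node's subgraph. This gives an integer flow $f$ of value $F$ from $o^-$ to $o^+$ on the board, with $|f|\le w_e$ on active wires and $f=0$ on inactive wires.

Match the points of $Y$ as follows:

- For an active wire $e=uv$, supply $y_e$ with $w_e+f(u\to v)$ points from $u$ and $w_e-f(u\to v)$ points from $v$.
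- Supply the midpoint of a switch from $e^-$ if the switch is closed or carries flow, and from $e^+$ otherwise.
- Supply points located at a vertex from that vertex.

The net outflow at $v$ is $F(\mathbf 1_{v=o^-}-\mathbf 1_{v=o^+})$, so this uses exactly the points of $X$. By Lemma A.5, each point of $Y$ is supplied from a nearest vertex. The cost is therefore $c_Y$.

*Proof of 2.* Take the function of Lemma A.3 with drop $\Lambda$. It defines a function on the vertices of the chosen layouts that is constant along active wires. Give each remaining vertex the value at the left terminal of the smallest cell containing it. Multiply by $\gamma=\kappa\sigma^p\rho^{pL}$ and call the result $\phi$. Then $\phi(e^-)\ge\phi(e^+)$ on every switch, with equality on open switches.

On a cell of level $\ell$, the oscillation of $\phi$ is at most

$$\gamma\min(\Lambda,b^{L-\ell})\le\kappa\sigma^p\rho^{p\ell}.$$

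This is immediate if $\Lambda=1$, and follows from (3) if $d=p=2$. Lemma A.5(1) now gives

$$|\phi(u)-\phi(v)|\le\kappa|u-v|^p\qquad(u,v\in V).\tag{5}$$

At a midpoint $y_e$, let $\phi(y_e)$ be the larger of the two endpoint values. For all $v\in V$ and $y\in Y$,

$$|v-y|^p\ge\operatorname{dist}(y,V)^p+\phi(v)-\phi(y).$$

If $y$ is a vertex, this follows from (5). If $y=y_e$ and $v$ is an endpoint of $e$, it follows from $\phi(v)\le\phi(y_e)$. Otherwise, apply Lemma A.5(2) and (5) to the endpoint with the larger value.

Sum this inequality over any perfect matching. In $\sum_X\phi-\sum_Y\phi$, the contribution of every wire and every switch cancels. What remains is $F(\phi(o^-)-\phi(o^+))=F\Lambda\gamma$. $\square$

## B. Code Length Lower Bounds

Fix a small $\beta>0$ and take the code of Lemma A.2 with $b^\beta\ge25$. By (3),

$$\rho^p\ge b^{-p/d-\beta}.\tag{6}$$

We distribute a message $s$ of $K=k^L$ bits over the switches recursively. View $s$ as a $k\times k^{L-1}$ array and apply $E$ to each column. Give row $i$ of the resulting $b\times k^{L-1}$ array to child $i$ as its message. At level $L$, each switch holds one bit.

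For an index $j=(j_1,\dots,j_L)=(j_1,j')$, assign the formula $\Phi_{j_{\ell+1}}$ to every cell of level $\ell$. By induction, child $i$ of the root evaluates to $a^{L-1}E(s_{\cdot,j'})_i$. By homogeneity, the root evaluates to

$$\Phi_{j_1}\bigl(a^{L-1}E(s_{\cdot,j'})\bigr)=a^Ls_j.\tag{7}$$

The state depends only on $s$, and the program only on $j$.

### B.1. Proof of Theorem 4.1

Realize the formulas as caps, store the complement of $s$, and take $F=a^L$ and $\Lambda=1$. If $s_j=0$, then $\mathrm{cap}=F$ by (7). If $s_j=1$, then $\mathrm{cap}=0$, so $\mathrm{len}\ge1$. Proposition A.6 and (6) give clouds with gap

$$\Delta=\frac{\kappa\sigma^p(a\rho^p)^L}{n_L}\ge\frac cL\,b^{-L(p/d+2\beta)}.$$

Let $L$ be the largest integer with $b^{-L(p/d+3\beta)}\ge\delta$. Since $\varepsilon\le\delta$ and $\log n_L\le CL$, for all sufficiently small $\delta$ we have

$$\delta+\varepsilon\log n_L\le\Delta/16.$$

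By (1), a scheme with error $\delta$ for $S_\varepsilon$ has error at most $\Delta/16$ for $W_p^p$. Lemma A.1 yields

$$R(\delta)\ge\tfrac12k^L\ge\tfrac12b^{(1-\beta)L}\ge c\,\delta^{-(1-\beta)/(p/d+3\beta)}.$$

Choose $\beta$ so that $(1-\beta)/(p/d+3\beta)>d/p-\eta$, and then take $\delta_0$ small. $\square$

### B.2. Proof of Theorem 5.1

Here $d=p=2$. Take $\beta<\eta/2$, realize the formulas as lens, and set $F=1$ and $\Lambda=a^L$. If $s_j=0$, then $\mathrm{len}=0$, so $\mathrm{cap}\ge1$. If $s_j=1$, then $\mathrm{len}=\Lambda$. Proposition A.6 gives the gap

$$\Delta=\kappa\sigma^2(a\rho^2)^L/n_L\ge c\,b^{-2\beta L}/n_L.$$

Every cloud in the cohort of Lemma A.1 has two points assigned to each wire, one to each switch, and one to a terminal of $Q$. Matching corresponding points shows that every entry of $D$ is at most

$$\frac1{n_L}\Bigl(1+8\sum_er_e^2\Bigr)\le\frac C{n_L}\sum_{\ell=0}^L(b\rho^2)^\ell\le\frac{C'}{n_L},$$

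where the last step uses (3).

Let $L$ be the largest integer with $n_L\le n$. Then $cn\le b^L\le n$. A scheme with relative error $n^{-\eta}$ has error at most $C'n^{-\eta}/n_L$, which is below $\Delta/16$ for large $n$. By Lemma A.1 it uses at least $k^L/2\ge cn^{1-\beta}\ge n^{1-\eta}$ bits. $\square$

### B.3. Proof of Theorem 5.2

We use a different encoding, with $b=4$, $\rho=1/5$ and $K=2^{L-1}$. The root holds $s\in\mathbb F_2^K$. A cell holding at least two bits gives the first half of its string to children 1 and 3, and the second half to children 2 and 4. A cell holding one bit $z$ gives its four switches the bits $z,\,1-z,\,0,\,1$.

Every affine function over $\mathbb F_2$ of a cell's string is computed by some program. For one bit, use

$$x_1+\min(x_2,x_3,x_4),\quad x_2+\min(x_1,x_3,x_4),\quad \min(x_1,x_2,x_3,x_4),\quad x_4+\min(x_1,x_2,x_3).$$

For a longer string, write the function as $u\oplus v$, where $u$ and $v$ are affine functions of the two halves. Let the children compute $u,\,1-v,\,1-u,\,v$, and use $\min(x_1,x_2)+\min(x_3,x_4)$, as in (2).

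Realize these five formulas as lens, with $F=\Lambda=1$. Proposition A.6 gives clouds $X_s,Y_t$, for $s,t\in\mathbb F_2^K$, such that

$$U_{st}=W_2^2(X_s,Y_t)-c_{Y_t}$$

is zero when $\langle s,t\rangle=0$ and lies in $[\Delta,2]$ otherwise. Here $\Delta\ge c\,100^{-L}\ge c'K^{-6.7}$.

Let $K$ be the largest power of two not exceeding $\delta^{-1/6.8}$, so that $\delta\le\Delta/16$ for small $\delta$. Put $M=2^K$, and let the cohort consist of these $N=2M$ clouds. An approximation $\hat D$ of rank $r$ yields a matrix $\hat U$ of rank at most $r+1$ with $\|\hat U-U\|_F\le2\delta M$. In particular, $\|\hat U\|_F\le3M$.

We finish with the standard discrepancy argument for inner products (Chor and Goldreich, 1988). The Hadamard matrix $A_{st}=-(-1)^{\langle s,t\rangle}$ has Frobenius norm $M$ and operator norm $\sqrt M$. Also $\langle U,A\rangle\ge\Delta M(M-1)/2\ge\Delta M^2/4$. Hence

$$\Delta M^2/8\le\langle\hat U,A\rangle\le\sqrt{r+1}\cdot3M\cdot\sqrt M.$$

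Thus $r+1\ge\Delta^22^K/576$, which exceeds $1+\exp(\delta^{-1/7})$ for small $\delta$. $\square$

## C. Code Length Upper Bound

In this section constants depend only on $d$. Let $\mathcal C$ be the compact convex set of convex 1-Lipschitz functions on $Q$ that vanish at $0$. We use two standard facts.

- **Entropy** (Bronshtein, 1976). For $0<t\le1$, the set $\mathcal C$ contains a sup-norm $t$-net of size at most $\exp(Ct^{-d/2})$.
- **Bernstein's maximal inequality.** Consider at most $e^H$ functions, with $H\ge1$, each satisfying $|f|\le t$ and $\mathbb Ef^2\le v$. Over $n$ independent samples, the expected largest deviation of an empirical mean from its expectation is at most $C(\sqrt{vH/n}+tH/n)$.

### C.1. Pairing the Atoms

For a pair $e=\{x,x'\}$, put

$$g_\phi(e)=\phi(x)+\phi(x')-2\phi\bigl(\tfrac{x+x'}2\bigr)\ge0.$$

The next lemma adapts the short-edge argument of Chazelle and Welzl (1989), using the parametrization of Minty (1962).

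**Lemma C.1.** *Among any $M\ge2$ points of $Q$, there are at least $M/80$ disjoint pairs such that $\sum_eg_\phi(e)\le CM^{1-2/d}\log M$ for every $\phi\in\mathcal C$.*

*Proof.* Write $\tau=M^{-2/d}$ and $q=\lceil M/4\rceil$. First fix $\phi$, and choose a subgradient $\xi_x$ of norm at most one at each point $x$. Convexity gives

$$g_\phi(\{x,x'\})\le\tfrac12(\xi_x-\xi_{x'})\cdot(x-x')\le\tfrac18\bigl|(x+\xi_x)-(x'+\xi_{x'})\bigr|^2.$$

The vectors $x+\xi_x$ lie in $[-1,2]^d$. Divide this cube into at most $M/2$ cubes of side at most $CM^{-1/d}$, and pair points whose vectors share a cube. At most one point per cube is left over. We obtain $q$ disjoint pairs with $g_\phi\le C\tau$.

The map $\phi\mapsto g_\phi$ is linear. The minimax theorem therefore gives a single random matching with $q$ edges whose average $g_\phi$ has expectation at most $C\tau$ for every $\phi\in\mathcal C$. Let $\pi$ be the law of a uniform edge of this matching. Then $\mathbb E_\pi g_\phi\le C\tau$ for all $\phi$, and each point belongs to the random edge with probability at most $1/q$.

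Draw $n=\lceil q/10\rceil$ independent edges $e_1,\dots,e_n$ from $\pi$. Let $t_i=2^{-i}$, and let $I$ be the first index with $t_I\le\tau$. For $0\le i\le I$, approximate $\phi$ by an element $\phi_i$ of a $t_i$-net, and set $\phi_{-1}=0$.

At level $i$ there are at most $e^{H_i}$ increments $f=g_{\phi_i}-g_{\phi_{i-1}}$, where $H_i=Ct_i^{-d/2}$. Each satisfies $|f|\le Ct_i$. Since $g\ge0$, each also satisfies $\mathbb E_\pi|f|\le C\tau$, and hence $\mathbb E_\pi f^2\le Ct_i\tau$. Because $d\ge2$ and $t_i\ge\tau/2$,

$$t_iH_i/n\le C\tau^{1-d/2}/M=C\tau.$$

By Bernstein's maximal inequality, each level contributes at most $C\tau$ to the expected largest deviation. Adding the mean of $g_{\phi_I}$ and the remainder $|g_\phi-g_{\phi_I}|\le4\tau$ gives

$$\mathbb E\sup_{\phi\in\mathcal C}\frac1n\sum_{l=1}^ng_\phi(e_l)\le C\tau\log M.$$

With probability at least $1/2$, the supremum is at most twice this bound. A given sampled edge meets another with probability at most $2(n-1)/q\le1/5$. So, with probability at least $3/5$, at least half of the edges meet no other. Choose an outcome in which both events occur, and keep only those edges. There are at least $n/2\ge M/80$ of them, and discarding the others only decreases each sum. $\square$

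Write $\omega(\mu,\mu')=\sup_{\phi\in\mathcal C}\left|\int\phi\,d(\mu-\mu')\right|$.

**Lemma C.2.** *For every cloud $\mu$ and $m\ge2$, Algorithm 1 produces, before rounding, a probability measure $\mu'$ with at most $m$ atoms and $\omega(\mu,\mu')\le Cm^{-2/d}\log m$.*

*Proof.* Suppose the current measure has $M>m$ atoms. Its $\lceil M/2\rceil$ lightest atoms have weight at most $2/M$. Merging atoms $x,x'$ with weights $w,w'$ decreases the integral of $\phi$ by

$$\min_{l\le\phi,\ l\text{ affine}}\bigl[w(\phi-l)(x)+w'(\phi-l)(x')\bigr].$$

This quantity is nonnegative and nondecreasing in both weights, so it is at most $(2/M)\,g_\phi(\{x,x'\})$.

By Lemma C.1, one round changes the measure by at most $CM^{-2/d}\log M$ in $\omega$, and removes at least $M/160$ atoms. The sizes decrease geometrically, so the errors sum to at most $Cm^{-2/d}\log m$. $\square$

### C.2. Proof of Theorem 4.2

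Put $h=\delta^{1/p}$ and $m=\lceil Ch^{-d}\log^{d/2}(1/\delta)\rceil$. Apply Lemma C.2. Then round positions to a grid of mesh at most $h^2$, and round weights to multiples of $1/\lceil m/h^2\rceil$ that sum to one. The resulting measure $\mu'$ takes $O(m\log(1/\delta))$ bits and satisfies $\omega(\mu,\mu')\le Ch^2$. It is the code of $\mu$, and the head returns $S_\varepsilon(\mu',\nu')$.

To bound the error, replace the cost by $c_h(x,y)=(|x-y|^2+h^2)^{p/2}$. This changes every value of $\mathrm{OT}_\varepsilon$ by at most $h^p=\delta$. With $A=h^{p-2}\ge1$, the Hessian of $c_h$ in $x$ is at most $2A$ times the identity. Hence $A|x|^2-c_h(x,y)$ is convex and $CA$-Lipschitz in $x$ on $Q$.

For this cost, the semi-dual formula reads

$$\mathrm{OT}_\varepsilon(\mu,\nu)=\sup_\psi\int\psi\,d\nu+\int f_\psi\,d\mu,\qquad f_\psi(x)=-\varepsilon\log\int e^{(\psi(y)-c_h(x,y))/\varepsilon}\,d\nu(y).$$

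When $\varepsilon=0$, the function $f_\psi$ is the minimum of $c_h(\cdot,y)-\psi(y)$ over the support of $\nu$.

Maxima and log-sum-exp both preserve convexity and a common Lipschitz bound. Thus $A|x|^2-f_\psi$ is convex and $CA$-Lipschitz, as is $A|x|^2$. It follows that, uniformly in $\psi,\nu$ and $\varepsilon$,

$$\Bigl|\int f_\psi\,d(\mu-\mu')\Bigr|\le CA\,\omega(\mu,\mu')\le Ch^p=C\delta.$$

Replacing the arguments one at a time in the three terms of the Sinkhorn divergence gives $|S_\varepsilon(\mu,\nu)-S_\varepsilon(\mu',\nu')|\le C\delta$. Rescaling $\delta$ by a constant completes the proof. $\square$
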